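# A Necessary and Sufficient Boundary Condition for Weakly Pseudomonotone Vector Variational Inequalities with Compact Operator Values

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The vector variational inequality is due to F. Giannessi [9]. Chen and Yang [5, Theorem 2.1] proved that it is solvable for a monotone, $v$-hemicontinuous map on a closed convex subset $K$ of a reflexive space, if $K$ is bounded or if one fixed scalarization of the map is coercive. Chen [4] treated moving cones. Yu and Yao [14], Daniilidis and Hadjisavvas [6], and Bianchi, Hadjisavvas, and Schaible [3] relaxed monotonicity. For later work see [8, 12].

For unbounded $K$, the coercivity conditions known to us in this line of work are of two kinds. Either one multiplier is fixed in advance, or at each distant point some inward direction is required to work for all multipliers at once. More is known in the scalar case. There a pseudomonotone problem, under suitable continuity assumptions, is solvable exactly when $\{x\in K\mid (T(x),x-a)<0\}$ is bounded for some $a\in K$. See Facchinei and Pang [7, Chapter 2] for Euclidean spaces and Kien, Yao, and Yen [11] for reflexive spaces.

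We study this criterion with the inequality read in the weak order, so that the multiplier may change arbitrarily from point to point. For reflexive $X$ and $v$-hemicontinuous $T$ we obtain the following results.

1. If the operators $T(x)$ are $P$-compact, as defined below, the criterion is sufficient for weakly quasimonotone maps. It is necessary and sufficient for weakly pseudomonotone maps (Theorem 2.1). The compactness is automatic when there are finitely many criteria.
2. For monotone maps, compactness is needed only on one sphere and only for the multipliers used (Theorem 2.2). This contains both cases of [5, Theorem 2.1].
3. The criterion is valid for all weakly pseudomonotone maps if and only if every bounded linear operator from $X$ to $Y$ is $P$-compact (Theorem 3.1). For $Y=\ell_\infty$ it can fail even for a continuous monotone map (Theorem 3.2).

Let $X$, $Y$ be real Banach spaces and $L(X,Y)$ the space of bounded linear operators. The value of $l$ at $x$ is written $(l,x)$ or $lx$. Let $P\ne Y$ be a closed convex cone in $Y$ with $\operatorname{int}P\neq\emptyset$, not necessarily pointed. We write $v\le0$ if $-v\in P$, and $v<0$ if $-v\in\operatorname{int}P$.

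Fix $e\in\operatorname{int}P$, let $P^*$ be the cone of functionals in $Y^*$ that are nonnegative on $P$, and put

$$B=\{s\in P^*\mid s(e)=1\},\qquad \xi(v)=\max_{s\in B}s(v).$$

The set $B$ is nonempty, convex, and weak\* compact. The function $\xi$ is continuous and sublinear, $\xi(v+ce)=\xi(v)+c$, and $v<0$ iff $\xi(v)<0$. We abbreviate $\xi((l,x))$ and $s((l,x))$ to $\xi(l,x)$ and $s(l,x)$.

An operator $A\in L(X,Y)$ is called *$P$-compact* if $\{s\circ A\mid s\in B\}$ is norm compact in $X^*$. Compact operators are $P$-compact. So are all operators if $X$ or $Y$ is finite dimensional, or if $P$ is a finite intersection of half-spaces. If $A$ is $P$-compact, then $\xi\circ A$ is weakly continuous on bounded sets, being a uniform limit there of maxima of finitely many functionals.

Let $K\subset X$ be nonempty, closed, and convex. A map $T:K\to L(X,Y)$ is called

(1) *monotone*, if $(T(x),y-x)\le (T(y),y-x)$;

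(2) *weakly pseudomonotone* [14], if $(T(y),y-x)<0$ implies $(T(x),y-x)<0$;

(3) *weakly quasimonotone* [6], if $(T(y),y-x)<0$ implies $(T(x),y-x)\le0$;

(4) *$v$-hemicontinuous*, if $t\mapsto(T(x+t(y-x)),y-x)$ is continuous at $0^+$;

in each case for all $x,y\in K$. Clearly (1) implies (2), and (2) implies (3).

**Vector Variational Inequality Problem $(\mathrm{VVIP})_K$.** Find $x\in K$ such that $(T(x),y-x)\not<0$ for all $y\in K$.

Besides Brouwer's theorem and the minimax theorem, we use two known results.

**Bessaga–Pełczyński Theorem** (see [1]). *A weakly null sequence in a Banach space whose norms are bounded away from zero has a basic subsequence.*

**Lin–Sternfeld Theorem** [13]. *If $L$ is a noncompact closed convex subset of a Banach space, there is a Lipschitz map $f:L\to L$ with $\inf_{y\in L}\|f(y)-y\|>0$.*

## 2. Existence of a Solution under a Boundary Condition in the Weak Order

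In this section we first prove a lemma on points that are not solutions, and then combine it with Brouwer's theorem.

**Definition 2.1.** For $a\in K$, let

$$\Gamma(a)=\{y\in K\mid (T(y),y-a)<0\}.$$

**Lemma 2.1.** *Let $T$ be $v$-hemicontinuous and weakly quasimonotone, and suppose that $x\in K$ does not solve $(\mathrm{VVIP})_K$. Then*

(a) *$\Gamma(x)\ne\emptyset$;*

(b) *$x\notin\operatorname{co}\Gamma(x)$;*

(c) *if $x=(1-\lambda)a+\lambda q$ with $a\in K$, $q\in\operatorname{co}\Gamma(x)$, and $0\le\lambda<1$, then $x$ lies in the norm closure of $\Gamma(a)$.*

**Proof.** Choose $p\in K$ with $(T(x),p-x)<0$, and put $x_t=x+t(p-x)$. By $v$-hemicontinuity,

$$(T(x_t),x_t-x)<0\quad\text{for all small }t>0.\tag{2.1}$$

This proves (a).

Let $q$ be a convex combination of $y_1,\dots,y_n\in\Gamma(x)$. Each $T(y_j)$ is a bounded operator, so $(T(y_j),y_j-x_t)<0$ for small $t$. Weak quasimonotonicity gives $(T(x_t),y_j-x_t)\le0$, and hence $(T(x_t),q-x_t)\le0$. Adding (2.1), we get

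$$(T(x_t),q-x)<0\quad\text{for all small }t>0.\tag{2.2}$$

Thus $q\ne x$, which is (b).

In case (c) we have

$$x_t-a=(x_t-x)+\frac{\lambda}{1-\lambda}(q-x).$$

By (2.1) and (2.2), $x_t\in\Gamma(a)$ for small $t>0$. Finally, $x_t\to x$ as $t\to0$. ∎

**Theorem 2.1.** *Let $K$ be a nonempty closed convex subset of a Banach space $X$. Let $T:K\to L(X,Y)$ be $v$-hemicontinuous and weakly quasimonotone, with every $T(x)$ $P$-compact. If $\Gamma(a)$ is relatively weakly compact for some $a\in K$, then $(\mathrm{VVIP})_K$ is solvable.*

*If $T$ is moreover weakly pseudomonotone, then a solution lies in the weak closure of $\Gamma(a)\cup\{a\}$, and the existence of such a point $a$ is also necessary for solvability.*

**Proof.** Let $E$ be the weak closure of $\Gamma(a)\cup\{a\}$. It is a weakly compact subset of $K$. Suppose that $E$ contains no solution. We shall find a solution $x$ with $\Gamma(x)\neq\emptyset$.

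For $y\in K$ put

$$\varphi_y(x)=\max\{0,-\xi(T(y),y-x)\}.$$

Then $\varphi_y(x)>0$ iff $y\in\Gamma(x)$. The function $\varphi_y$ is norm continuous, and by $P$-compactness it is weakly continuous on $E$. By Lemma 2.1(a) and the weak compactness of $E$, there are $y_1,\dots,y_n\in K$ such that $\varphi=\sum_j\varphi_{y_j}$ is positive on $E$.

Let $d(x)=\operatorname{dist}(x,E)$. Since $E$ is norm closed, $d+\varphi>0$ on $K$. Therefore

$$g(x)=\frac{d(x)\,a+\sum_j\varphi_{y_j}(x)\,y_j}{d(x)+\varphi(x)}$$

maps the polytope $\operatorname{co}\{a,y_1,\dots,y_n\}$ continuously into itself. By Brouwer's theorem it has a fixed point $x$.

If $\varphi(x)=0$, then $x=a\in E$, although $\varphi>0$ on $E$. So $\varphi(x)>0$. Hence $\Gamma(x)\ne\emptyset$ and

$$x=(1-\lambda)a+\lambda q,\qquad q\in\operatorname{co}\Gamma(x),\qquad \lambda=\frac{\varphi(x)}{d(x)+\varphi(x)}.$$

Assume that $x$ is not a solution. Lemma 2.1(b) gives $\lambda<1$, that is, $d(x)>0$. Lemma 2.1(c) then gives $x\in E$, a contradiction. So $x$ is a solution, and the first assertion is proved.

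Now let $T$ be weakly pseudomonotone. By definition, every solution $x$ then has $\Gamma(x)=\emptyset$. The case just considered is therefore impossible, and $E$ contains a solution. For necessity, take $a$ to be a solution. ∎

**Corollary 2.1.** *Let $X$ be reflexive, and let $T$ be $v$-hemicontinuous and weakly pseudomonotone with $P$-compact values. Then $(\mathrm{VVIP})_K$ is solvable if and only if there are $a\in K$ and $r>0$ such that*

$$(T(x),x-a)\not<0\quad\text{for all }x\in K\text{ with }\|x-a\|=r.\tag{BC}$$

*If (BC) holds, some solution satisfies $\|x-a\|\le r$.*

**Proof.** The set $\Gamma(a)\cup\{a\}$ is star-shaped about $a$. Indeed, let $y\in\Gamma(a)$ and let $x$ lie strictly between $a$ and $y$. Then $(T(y),y-x)<0$, so $(T(x),y-x)<0$, and so $x\in\Gamma(a)$.

Thus (BC) holds iff $\Gamma(a)$ lies in the open ball with center $a$ and radius $r$. Apply Theorem 2.1. ∎

**Remark.** (1) The proof of Lemma 2.1(b) follows the idea of Aussel and Hadjisavvas [2], and the map $g$ is a form of the Leray–Schauder cut-off. For bounded $K$ we claim no essential novelty over [2, 6]. The additional step is Lemma 2.1(c), which supplies the a priori bound without a fixed multiplier.

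(2) For $Y=\mathbb R$, Corollary 2.1 is the criterion of [7, 11].

For monotone maps the compactness assumption can be weakened.

**Theorem 2.2.** *Let $K$ be a nonempty closed convex subset of a reflexive space $X$, and let $T:K\to L(X,Y)$ be monotone and $v$-hemicontinuous. Then $(\mathrm{VVIP})_K$ is solvable if and only if there are $a\in K$, numbers $0<r<R$, and a nonempty set $S\subset B$ such that*

(i) *$\sup_{s\in S}s(T(x),x-a)\ge0$ for all $x\in K$ with $\|x-a\|=r$;*

(ii) *$\{s\circ T(y)\mid s\in S\}$ is relatively norm compact for each $y\in K$ with $\|y-a\|=R$.*

*In that case there are $s$ in the weak\* closed convex hull $B_S$ of $S$, and $x\in K$ with $\|x-a\|\le R$, such that $s(T(x),y-x)\ge0$ for all $y\in K$.*

**Proof.** Assume (i) and (ii). Let

$$P_S=\{v\in Y\mid s(v)\ge0\text{ for all }s\in S\}.$$

This closed convex cone contains $P$ and omits $-e$. Moreover $v\in-\operatorname{int}P_S$ iff $\sup_{s\in S}s(v)<0$. So $T$ is monotone for $P_S$, and (i) is condition (BC) for $P_S$.

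Let $F$ be a finite subset of $K$ containing $a$. Apply Corollary 2.1, with the cone $P_S$, to the set $\operatorname{co}F$ in the finite dimensional space spanned by $F$. We obtain $x_F\in\operatorname{co}F$ with $\|x_F-a\|\le r$ and

$$\max_{s\in B_S}s(T(x_F),y-x_F)\ge0\quad\text{for all }y\in\operatorname{co}F.$$

By the minimax theorem, a single $s_F\in B_S$ serves for all these $y$. Monotonicity then gives

$$s_F(T(y),y-x_F)\ge0\quad\text{for all }y\in F.\tag{2.3}$$

Order the sets $F$ by inclusion. Pass to a subnet along which $s_F\to s\in B_S$ weak\* and $x_F\to b\in K$ weakly. Then $\|b-a\|\le r<R$.

Fix $y\in K$ with $\|y-a\|=R$. The closed convex hull of the set in (ii) is norm compact, and hence weak\* closed. It therefore contains every $s_F\circ T(y)$. The weak\* and norm topologies agree on it, so $s_F\circ T(y)\to s\circ T(y)$ in norm. Passing to the limit in (2.3), we get

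$$s(T(y),y-b)\ge0\quad\text{for all }y\in K\text{ with }\|y-a\|=R.$$

For the scalar monotone map $s\circ T$, the star-shaped set $\Gamma(b)\cup\{b\}$ thus lies in the ball with center $a$ and radius $R$. Theorem 2.1 with $Y=\mathbb R$ gives the required $x$. Since $s\in B$, this $x$ solves $(\mathrm{VVIP})_K$.

Conversely, let $a$ be a solution. Separating $(T(a),K-a)$ from $-\operatorname{int}P$, we find $s\in B$ with $s(T(a),x-a)\ge0$ on $K$. By monotonicity, (i) holds with $S=\{s\}$, and (ii) is trivial. ∎

**Remark.** Theorem 2.2 contains [5, Theorem 2.1]. If $K$ is bounded, take $r>\operatorname{diam}K$. The weak coercivity assumed in [5] means that

$$s(T(x)-T(a),x-a)/\|x-a\|\to\infty\qquad(x\in K,\ \|x\|\to\infty)$$

for some $a\in K$ and one $s\in\operatorname{int}P^*$. In that case take $S=\{s/s(e)\}$ and $r$ large. The case of a single multiplier already follows from the scalar theory. The content of Theorem 2.2 is that $S$ may be larger.

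**Example 2.1.** Let $K=X=Y=\mathbb R^2$, $P=\mathbb R^2_+$, and

$$(T(x),w)=(2x_1w_1+w_2,\ 2x_1w_1-w_2).$$

This map is monotone, and

$$\Gamma(a)=\{x\mid 2x_1(x_1-a_1)+|x_2-a_2|<0\}$$

is bounded for every $a$.

No scalarization is coercive, since $T$ does not depend on $x_2$. If $a_1\ne0$, even the set $\{x\mid s(T(x),x-a)<0\}$ is unbounded for every $s\in B$. The conditions of the second kind mentioned in Section 1 also fail: at $x=(0,x_2)$, the inequality $(T(x),y-x)\le0$ forces $y_2=x_2$, and so $\|y\|\ge\|x\|$.

## 3. The Spaces in Which the Boundary Condition Is Sufficient

We now show that $P$-compactness is exactly what the criterion requires of the spaces.

**Theorem 3.1.** *Let $X$ be reflexive. The following are equivalent.*

(a) *Every operator in $L(X,Y)$ is $P$-compact.*

(b) *$(\mathrm{VVIP})_K$ is solvable whenever $K\subset X$ is nonempty, closed, and convex, $T$ is $v$-hemicontinuous and weakly quasimonotone, and some $\Gamma(a)$ is bounded.*

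(c) *$(\mathrm{VVIP})_K$ is solvable whenever $K\subset X$ is a closed convex cone, $T$ is norm continuous and weakly pseudomonotone, and $\xi(T(x),x)/\|x\|\to\infty$ as $\|x\|\to\infty$ in $K$.*

The proof uses the following lemma.

**Lemma 3.1.** *Let $X$ be reflexive, and suppose that some $A_0\in L(X,Y)$ is not $P$-compact. Then there are $A\in L(X,Y)$, $u\in X$, $\tau\in X^*$, a weak\*-to-weak continuous operator $J:\ell_1\to X$, and $M>0$ such that*

$$\tau(u)=1,\qquad \tau\circ J=0,\qquad \xi(Aw)\ge0\quad(w\in X),$$

$$\|d\|_\infty\le\xi(AJd)\le M\|d\|_1\quad(d\in\ell_1).$$

**Proof.** The set $\{s\circ A_0\mid s\in B\}$ is weakly compact but not norm compact. By the Eberlein–Šmulian theorem there are $s_n,s\in B$ such that $h_n=(s_n-s)\circ A_0$ is weakly null and $\inf_n\|h_n\|>0$.

Put $Aw=A_0w-s(A_0w)e$. Then $s\circ A=0$ and $s_n\circ A=h_n$. Hence $\xi(Aw)\ge0$, and $\xi(Aw)\ge h_n(w)$ for all $n$.

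By the Bessaga–Pełczyński theorem we may assume that $(h_n)$ is basic. Its coefficient functionals are uniformly bounded. By the Hahn–Banach theorem and reflexivity, they are represented by a bounded sequence $(x_n)$ in $X$ with $h_k(x_n)=\delta_{kn}$. Passing to a subsequence of the pairs $(h_n,x_n)$, we may assume that $(x_n)$ converges weakly. Set

$$u=x_1,\qquad\tau=h_1,\qquad Jd=\sum_{n\ge1}d_n(x_{2n}-x_{2n+1}).$$

The vectors $x_{2n}-x_{2n+1}$ tend weakly to zero, so $J$ is bounded and weak\*-to-weak continuous. Boundedness gives the upper estimate. The lower one follows from $h_{2n}(Jd)=d_n$ and $h_{2n+1}(Jd)=-d_n$. ∎

**Proof of Theorem 3.1.** Theorem 2.1 shows that (a) implies (b). Taking $a=0$ shows that (b) implies (c). Suppose that (a) fails. We construct a counterexample to (c).

Take $A,u,\tau,J,M$ from Lemma 3.1 and put $q(d)=\xi(AJd)$. The function $q$ is sublinear, and $J$ is injective. Let

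$$L=\Big\{y\in\ell_1\ \Big|\ y_n\ge0,\ \sum_ny_n\le1\Big\}.$$

As a subset of $c_0$, the set $L$ is closed, convex, and noncompact. The Lin–Sternfeld theorem gives $\theta>0$ and a map $f_0:L\to L$, Lipschitz for $\|\cdot\|_\infty$, with $\|f_0(y)-y\|_\infty\ge2\theta$.

Define $f:L\to L$ by $f(y)_n=\max\{f_0(y)_n-\theta,0\}$. Each $f(y)$ has at most $1/\theta$ nonzero coordinates. So for some $\Lambda>0$,

$$\|f(y)-y\|_\infty\ge\theta,\qquad \|f(y')-f(y)\|_1\le\Lambda\|y'-y\|_\infty.\tag{3.1}$$

Since $L$ is weak\* compact in $\ell_1$, the convex set $u+JL$ is weakly compact. It lies in the hyperplane $\tau=1$. Therefore

$$K=\{t(u+Jy)\mid t\ge0,\ y\in L\}$$

is a closed convex cone. A nonzero $x\in K$ determines $t=\tau(x)>0$ and $y\in L$ uniquely.

Let $\kappa=M(4+\Lambda)$ and $\rho(t)=\exp(\kappa/t)-1$. Define $(T(0),w)=-\tau(w)e$ and, for $x=t(u+Jy)\ne0$,

$$(T(x),w)=\frac1{\rho(t)}A\big[\,tw-\tau(w)x+\tau(w)J(y-f(y))\,\big]-\tau(w)e.$$

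*Continuity.* On $K\setminus\{0\}$ the vector $Jy=x/t-u$ depends continuously on $x$. By Lemma 3.1, so does $y$ in the norm $\|\cdot\|_\infty$. By (3.1), so does $Jf(y)$. Hence $T$ is norm continuous there. Continuity at $0$ follows because $\rho(t)\to\infty$ as $t\to0$.

*Coercivity.* By (3.1),

$$\xi(T(x),x)=t\Big(\frac{q(y-f(y))}{\rho(t)}-1\Big)\ge t\Big(\frac{\theta}{\rho(t)}-1\Big).$$

The ratio $\|x\|/t$ is bounded, and $\rho(t)\to0$ as $t\to\infty$. So $\xi(T(x),x)/\|x\|\to\infty$.

*Two identities.* Let $x=t(u+Jy)$ and $x'=t'(u+Jy')$ with $0<t<t'$. Put

$$w=x'-x,\qquad \delta=\frac1t-\frac1{t'},\qquad d=\frac{y'-y}{\delta}.$$

Then

$$tw-\tau(w)x=t'w-\tau(w)x'=tx'-t'x=(t'-t)Jd.$$

Consequently

$$\xi(T(x),w)=(t'-t)\Big(\frac{q(d+y-f(y))}{\rho(t)}-1\Big),\tag{3.2}$$

$$\xi(T(x'),w)=(t'-t)\Big(\frac{q(d+y'-f(y'))}{\rho(t')}-1\Big).\tag{3.3}$$

*Weak pseudomonotonicity.* Let $x,x'\in K$ and $(T(x'),x'-x)<0$. Since $\xi\circ A\ge0$, we have $\tau(x'-x)>0$. If $x=0$, this gives $(T(x),x'-x)<0$ at once.

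Otherwise $0<t<t'$. With $\rho'=\rho(t')$, formula (3.3) gives $q(d+y'-f(y'))<\rho'$. In particular $\|d\|_\infty\le1+\rho'$, so

$$\|f(y')-f(y)\|_1\le\Lambda\delta(1+\rho').$$

If $\delta\le1$, we write

$$d+y-f(y)=(1-\delta)\big(d+y'-f(y')\big)+\delta\big(y'-f(y')\big)+\big(f(y')-f(y)\big).$$

Sublinearity of $q$ then yields

$$q(d+y-f(y))\le\rho'+2M\delta+M\Lambda\delta(1+\rho')\le\rho'+\kappa\delta(1+\rho').$$

If $\delta>1$, then $\|d\|_1\le2$ and $q(d+y-f(y))\le4M$, so the same final bound holds. Now

$$\rho'+\kappa\delta(1+\rho')<(1+\rho')\exp(\kappa\delta)-1=\rho(t).$$

By (3.2), $(T(x),x'-x)<0$.

*There is no solution.* The point $0$ is not a solution, because $(T(0),u)=-e$. Let $x=t(u+Jy)\ne0$. Choose $0<\delta<\min\{1,1/t\}$ and put

$$t'=(1/t-\delta)^{-1},\qquad y'=y+\delta(f(y)-y)\in L.$$

For $x'=t'(u+Jy')$ we have $d+y-f(y)=0$. So (3.2) gives $(T(x),x'-x)<0$. Thus (c) fails. ∎

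**Example 3.1.** Let $X=\ell_p$ with $1<p<\infty$, and let $Y=\mathbb R\times\ell_k$ with $1\le k<\infty$ and $P=\{(\alpha,v)\mid\alpha\ge\|v\|\}$. Both $P$ and $P^*$ have interior points, as is assumed in [5]. Here $P$-compactness is the same as compactness. By Pitt's theorem (see [1]), all operators from $\ell_p$ to $\ell_k$ are compact if $k<p$. For $k\ge p$ the inclusion is not compact. So the statements of Theorem 3.1 hold exactly when $k<p$.

The map in the proof of Theorem 3.1 is only shown to be weakly pseudomonotone. We do not characterize the spaces in which (BC) suffices for all monotone maps. The next result shows, however, that (ii) cannot be deleted from Theorem 2.2.

**Theorem 3.2.** *Let $X=\mathbb R\times\ell_2$ and $K=\{(t,z)\mid\|z\|\le t\}$. Let $Y=\ell_\infty$ with its usual positive cone. There is a norm continuous monotone map $T:K\to L(X,Y)$ for which $\Gamma(0)$ is bounded and $(\mathrm{VVIP})_K$ has no solution.*

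**Proof.** Let $U$ be the closed unit ball of $\ell_2$, and let $(\gamma_n)$ be dense in $U$. We use the standard fixed point free map of $U$, which goes back to Kakutani [10], and put

$$v(y)=\big(\sqrt{1-\|y\|^2},y_1,y_2,\dots\big)-y.$$

Then $v$ is continuous, $0<\|v(y)\|\le2$, and $y+v(y)\in U$.

For $(z,\sigma)\in\ell_2\times\mathbb R$ let

$$N=\sqrt{\|z\|^2+(\sigma-1)^2},\qquad G=N+\sigma-1,\qquad\Phi(z,\sigma)=\sqrt{1+G^2}.$$

The function $G$ is convex and $0\le G\le2N$. So $\Phi$ is convex and differentiable, with

$$\nabla_z\Phi=\frac{G}{\Phi N}\,z,\qquad\partial_\sigma\Phi=\frac{G^2}{\Phi N},$$

where both are $0$ if $N=0$. These formulas show the following.

(A) $\nabla\Phi$ is bounded and uniformly continuous, and $\|\nabla_z\Phi\|\le2\|z\|$.

(B) $\partial_\sigma\Phi$ is nonnegative and depends only on $\|z\|$ and $\sigma$. It is positive if $z\ne0$, and it is zero if $z=0$ and $\sigma\le1$.

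(C) $\partial_\sigma\Phi\to2$ as $\sigma\to\infty$, uniformly for $\|z\|\le2$.

Define convex functions

$$\phi_n(y,\sigma)=\Phi(y-\gamma_n,\sigma)-\langle v(\gamma_n),y\rangle.$$

For $x=(t,ty)$ with $t>0$ and $y\in U$, put $\hat x=(y,1/t)$ and

$$(T(x),(\alpha,w))_n=t\,\langle\nabla_y\phi_n(\hat x),w-\alpha y\rangle-\alpha\,\partial_\sigma\phi_n(\hat x).$$

Put $(T(0),(\alpha,w))_n=-2\alpha$. By (A) and (C), $T$ is a norm continuous map from $K$ to $L(X,\ell_\infty)$.

For nonzero $x=(t,ty)$ and $x'=(t',t'y')$ in $K$, substitution gives

$$(T(x),x'-x)_n=tt'\,\langle\nabla\phi_n(\hat x),\hat x'-\hat x\rangle.\tag{3.4}$$

Each $\nabla\phi_n$ is monotone. Hence $T$ is monotone on $K\setminus\{0\}$, and by continuity on $K$.

Next,

$$(T(x),x)_n=-t\,\partial_\sigma\Phi(y-\gamma_n,1/t).$$

If $t\ge1$, the supremum of these numbers is $0$, by (B) and the density of $(\gamma_n)$. So $\Gamma(0)$ lies in the bounded set $\{(t,z)\in K\mid t<1\}$.

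The point $0$ is clearly not a solution. Fix $x=(t,ty)\ne0$ and put $c=\|v(y)\|^2/2$. By (A) and the continuity of $v$, there is $\eta>0$ such that

$$\langle\nabla_y\phi_n(\hat x),v(y)\rangle\le-c\quad\text{whenever }\|y-\gamma_n\|\le\eta.$$

For these $n$ we also have $\partial_\sigma\phi_n(\hat x)\ge0$. For the other $n$ we have $\eta<\|y-\gamma_n\|\le2$, so by (B) the numbers $\partial_\sigma\phi_n(\hat x)$ have a positive lower bound. The gradients are uniformly bounded. Thus for small $\varepsilon>0$,

$$\sup_n\,\langle\nabla\phi_n(\hat x),(\varepsilon v(y),-1)\rangle<0.$$

For small $\beta>0$ the point $\hat x+\beta(\varepsilon v(y),-1)$ lies in $U\times(0,\infty)$. It therefore equals $\hat x'$ for some nonzero $x'\in K$. By (3.4), $(T(x),x'-x)<0$, and $x$ is not a solution. ∎

## 4. The Vector Complementary Problem and the Unilateral Minimization Problem

Let $C$ be a closed convex cone in $X$. We consider two further problems from [5].

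**Vector Complementary Problem (VCP).** Find $x\in C$ such that $(T(x),x)\not>0$ and $(T(x),y)\not<0$ for all $y\in C$.

**Vector Unilateral Minimization Problem (VUMP).** Given $f:X\to Y$, find $x\in C$ such that $f(y)-f(x)\not<0$ for all $y\in C$.

In [5, Theorem 4.1] the solvability of $(\mathrm{VVIP})_C$ is a hypothesis. For these two problems Section 2 lets us replace it by a condition on one sphere. The passages between the problems are those of [5, Propositions 4.1 and 4.2].

**Corollary 4.1.** *Let $X$ be reflexive, and let $T:C\to L(X,Y)$ be $v$-hemicontinuous and weakly pseudomonotone with $P$-compact values. For each $r>0$, either (VCP) has a solution of norm at most $r$, or some $x\in C$ with $\|x\|=r$ satisfies $(T(x),x)<0$.*

**Proof.** If the second alternative fails, Corollary 2.1 with $a=0$ gives a solution $x$ of $(\mathrm{VVIP})_C$ with $\|x\|\le r$. Testing it against $0$, and against $x+y$ for $y\in C$, shows that $x$ solves (VCP). ∎

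**Corollary 4.2.** *Let $X$ be reflexive. Let $f:X\to Y$ be convex with respect to $P$ and Fréchet differentiable, and suppose that $Df$ is $v$-hemicontinuous with $P$-compact values on $C$. Then (VUMP) is solvable if and only if*

$$\{x\in C\mid (Df(x),x-a)<0\}$$

*is bounded for some $a\in C$. In that case (VUMP), $(\mathrm{VVIP})_C$, and (VCP) with $T=Df$ have a common solution.*

**Proof.** Convexity gives $(Df(x),y-x)\le f(y)-f(x)$. So $Df$ is monotone, and every solution of $(\mathrm{VVIP})_C$ solves (VUMP).

Conversely, if $(Df(x),y-x)<0$, then $f(x+t(y-x))-f(x)<0$ for small $t>0$. The two problems thus have the same solutions, and these solve (VCP) as in the preceding proof. Theorem 2.1 completes the argument. ∎
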